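# When is a binary code optimal? An exact threshold in a Schaffer collateral model with additive retrieval noise

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The theory of large neural networks allows us to ask how much information a brain pathway carries, and which code would carry the most. The Schaffer collaterals, which take the output of hippocampal area CA3 to area CA1, are a natural test case. Their anatomy is simple, and the patterns that they transmit are sparse.

Treves (1995), building on Nadal and Parga (1993), calculated the information in this pathway by the replica method. Schultz, Panzeri, Rolls and Treves (1998) then asked how graded the CA3 firing rates should be. Among several discretised exponential distributions with the same first two moments, they found numerically that low-resolution codes did best when firing was sparse. Finer resolution seemed to help for more distributed firing. This left open whether the binary code beats *every* competitor, where its advantage ends, and what replaces it.

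Much has since been learned about neighbouring questions. Smith (1971) had shown that optimal inputs to a peak-limited Gaussian channel are discrete, and Sharma and Shamai (2010) studied the points at which new levels appear. Ma and Wigger (2021) found the low- and high-noise asymptotics of capacity under two moment constraints. Transitions away from binary coding are known for Poisson neurons responding to a scalar stimulus (Bethge et al., 2003; Nikitin et al., 2009; Shao et al., 2023). In these problems there is no network that mixes many inputs. For such networks, Barbier et al. (2019) proved the replica formula for a *given* input distribution, when each output depends on one random projection.

Here we solve the coding problem for a large network. The CA3 rates are independent, lie in $[0,W]$ with $W\ge2$, and have first and second moments equal to the sparseness $a$. Retrieval noise in CA3 is additive and Gaussian, and may be zero. The CA1 response is arbitrary, subject to a mild non-degeneracy condition, and includes threshold-linear cells with a mean-field Hebbian term. We prove the following.

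* The binary code is optimal among all such codes if and only if the expansion ratio is at most a critical value.
* This value is determined by one number $r_c(a,W)$, which is the same for all response functions, noise levels and convergence profiles. As $a\to0$, the corresponding fraction of the CA3 variance that can be decoded from CA1 tends to $1/W$.
* The optimal code is unique and has finitely many levels. When the transition is continuous, the first new level appears at the peak rate $W$.

One restriction should be stated at once. Schultz et al. rectify the noisy CA3 rates. Our information formula covers this case, but the coding theorem does not. The distinction disappears in the storage phase, and when CA3 retrieval is perfect.

## 2 A model of the CA3–CA1 projection

There are $N$ cells in CA3 and $M=\lfloor\alpha N\rfloor$ in CA1, so that $\alpha>0$ is the expansion ratio. All sources of randomness are independent unless stated otherwise.

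* The stored rates $\eta_i$ have a common law $P$, the *code*. For fixed $0<a<1$ and $W\ge2$, the admissible codes are
$$\mathcal P=\{P\text{ on }[0,W]:\ \mathbb E\eta=\mathbb E\eta^2=a\}.$$
Schultz et al. used a range of width 3. The binary code is $P_0=(1-a)\delta_0+a\delta_1$.

* The retrieved rates are $V_i=\eta_i+\delta_i$ (*additive* noise) or $V_i=[\eta_i+\delta_i]^+$ (*rectified* noise), with $\delta_i\sim\mathcal N(0,\sigma_\delta^2)$ and $\sigma_\delta\ge0$. Write $X_i=(\eta_i,V_i)^T$.

* CA1 cell $j$ has a relative convergence $\kappa_j>0$, drawn from a bounded distribution of mean 1. Its connections $c_{ij}\in\{0,1\}$ are present with probability $\kappa_jC/N\le1$, where $C\to\infty$ with $N$.

* The weights $(J^S_{ij},J^R_{ij})$ at storage and retrieval, without the Hebbian trace of the present pattern, are centred Gaussian with covariance $K/C$. The matrix $K$ has unit diagonal and off-diagonal entry $\cos\theta$, where $\theta\in[0,\pi/2]$ measures forgetting.

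* The inputs to cell $j$ in the two phases are
$$S_j=\Big(\sum_ic_{ij}J^S_{ij}\eta_i,\ \sum_ic_{ij}J^R_{ij}V_i\Big)^T,\qquad B_j=S_j+\epsilon_j .$$
The noise $\epsilon_j$ is centred Gaussian with covariance $\Sigma_0=\mathrm{diag}(\sigma_S^2,\sigma_R^2)$, and $\sigma_S,\sigma_R>0$.

* The response $U_j\in\mathbb R$ is a fixed, possibly random, function of $(\kappa_j,B_j)$.

The threshold-linear cell of Schultz et al. is
$$\xi_j=[\xi_0+B_{j1}]^+,\qquad U_j=[U_0+B_{j2}+g\kappa_j(\xi_j-\xi_0)]^+ .\tag{1}$$
As in their Appendix A, the Hebbian sum over $i$ has been replaced by its mean, which gives the gain $g\ge0$. With additive noise $\mathrm{Cov}(\eta,V)=a(1-a)$, and $g$ is the same for all codes in $\mathcal P$. Taking $\xi_j$ as the response gives the storage phase.

All informations are conditional on the convergences, connections and weights. We study
$$\mathcal I(P)=\lim_{N\to\infty}\frac1N I(\{\eta_i\};\{U_j\}).$$

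## 3 Technical preliminaries

For symmetric matrices, $A\cdot B=\mathrm{tr}AB$, $\preceq$ is the semidefinite order, $\circ$ is the entrywise product and $|A|$ is the Frobenius norm. Put $\mathbf 1=(1,1)^T$ and $\rho=\mathbb EXX^T$. The letter $Z$ denotes standard Gaussian noise, and $\phi$ is the Gaussian distribution function.

**One CA3 cell.** For $R\succeq0$ let $\iota(R)=I(X;R^{1/2}X+Z)$. Let $\Gamma$ be the posterior covariance of $X$ in this channel, and put $E(R)=\mathbb E\Gamma$. The function $\iota$ is concave, and
$$\nabla\iota=\tfrac12E,\qquad DE[\Delta]=-\mathbb E\,\Gamma\Delta\Gamma .\tag{2}$$
These facts hold for inputs with finite fourth moments, in any dimension and with side information (Guo et al., 2005; Payaró and Palomar, 2009; Reeves et al., 2018). In particular, $E$ is Lipschitz and order-reversing.

**One CA1 cell.** Let $0\preceq E\preceq\rho$. Given $\kappa$, let $\hat S$ and $S-\hat S$ be independent centred Gaussians with covariances $\kappa K\circ(\rho-E)$ and $\kappa K\circ E$. Generate $B$ and $U$ from $S$ as above, and define
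$$G(E)=I(S;U\mid\hat S,\kappa),\qquad \nabla G(E)=\tfrac12\mathbb E[\kappa K\circ\mathbf{ss}^T],$$
where $\mathbf s=\Sigma^{-1}\mathbb E[B-\hat S\mid U,\hat S,\kappa]$ and $\Sigma=\Sigma_0+\kappa K\circ E$.

**Lemma 1.** *The matrix $\nabla G$ is continuous and gives the derivative of $G$ along every segment in its domain. If $E\preceq E'$, then $0\preceq\nabla G(E')\preceq\nabla G(E)\preceq\frac12\Sigma_0^{-1}$. Hence $G$ is nondecreasing, and*
$$G(E')\le G(E)+\nabla G(E)\cdot(E'-E)\quad\text{if }E'\succeq E\text{ or }E'\preceq E.\tag{3}$$

*Proof.* Fix $\kappa$ and put $\Sigma_\rho=\Sigma_0+\kappa K\circ\rho$. Observing $\hat S$ is equivalent to observing $B$ through a Gaussian channel with signal-to-noise matrix $\Omega=\Sigma^{-1}-\Sigma_\rho^{-1}$. We have
$$I(S;U\mid\hat S)=I(S;U)-[I(\hat S;B)-I(\hat S;B\mid U)].$$
By (2), the bracket has the continuous $\Omega$-gradient
$$\tfrac12[\Sigma-\mathbb E\,\mathrm{Cov}(B\mid U,\hat S)]=\tfrac12\Sigma\,\mathbb E[\mathbf{ss}^T]\,\Sigma .$$
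Since $d\Omega=-\Sigma^{-1}d\Sigma\,\Sigma^{-1}$, this gives the derivative. It also gives $\mathbb E\mathbf{ss}^T\preceq\Sigma^{-1}\preceq\Sigma_0^{-1}$.

If $E\preceq E'$, take $\hat S$ to be $\hat S'$ plus an independent Gaussian. Gaussian regression gives $\mathbb E[\Sigma^{-1}(B-\hat S)\mid B,\hat S']=\Sigma'^{-1}(B-\hat S')$. Therefore $\mathbf s'=\mathbb E[\mathbf s\mid U,\hat S']$, and $\mathbb E\mathbf s'\mathbf s'^T\preceq\mathbb E\mathbf{ss}^T$. Entrywise multiplication by $K$ preserves the order and fixes diagonal matrices. Average over $\kappa$, and integrate along the segment to obtain (3). ∎

The two cells are combined in the potential
$$\Phi(R)=\iota(R)-\tfrac12R\cdot E(R)+\alpha G(E(R)).$$
Define $\Phi^\eta$ in the same way, with $\iota$ and $E(R)$ computed conditionally on $\eta$.

**Theorem 1.** *Let the retrieval noise be additive or rectified. For $H\succeq0$ let $Y_H=\{H^{1/2}X_i+Z_i\}$. Then*
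$$\frac1NI(\{X_i\};\{U_j\},Y_H)\ \longrightarrow\ f(\alpha,H):=\inf_{R\succeq0}\{\Phi(R)+\tfrac12H\cdot E(R)\},\tag{4}$$
*and the corresponding statement holds conditionally on $\{\eta_i\}$. By the chain rule, $\mathcal I(P)=\inf\Phi-\inf\Phi^\eta$.*

The entries of $\rho-E$ are the order parameters $z,w,y$ of Schultz et al. A replica-symmetric formula is thus exact at every positive CA1 noise level, and no correction is needed for the instability reported by Schultz and Treves (1998).

The proof is in Appendix A. A closely related matrix formula was given by Aubin et al. (2018), under an assumption which they note can be removed by later methods. We need to allow two correlated, diluted weight matrices. Our proof borrows order-preserving paths and a stochastic calculus estimate from Reeves (2020), and the Hamilton–Jacobi viewpoint from Chen et al. (2022).

**Lemma 2.** *The infimum in (4) is attained in $\{0\preceq R\preceq H+\alpha\Sigma_0^{-1}\}$. If $R$ is a minimiser, then so is $T(R)=H+2\alpha\nabla G(E(R))$, and $E(T(R))=E(R)$.*

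*Proof.* By (2), the derivative of the objective in the direction $\Delta=T(R)-R$ is
$$\tfrac12\Delta\cdot DE[\Delta]=-\tfrac12\mathbb E|\Gamma^{1/2}\Delta\Gamma^{1/2}|^2\le0 .$$
The objective is therefore nonincreasing along solutions of $\dot R=T(R)-R$. These exist by Peano's theorem, remain in the cone, and approach the stated compact set. This proves attainment.

At a minimiser the derivative must vanish, so $\Gamma^{1/2}\Delta\Gamma^{1/2}=0$. Every posterior is equivalent to the prior, so the range of $\Gamma$ is always that of $\mathrm{Cov}X$. Hence $DE[\Delta]=0$ on the whole segment from $R$ to $T(R)$, and both $E$ and the objective are constant there. ∎

We call a minimiser of $\Phi$ with $R=2\alpha\nabla G(E(R))$ an *operating point*.

**The effective signal-to-noise ratio.** From here to the end of Section 5, the retrieval noise is additive. Let $i_P(r)=I(\eta;\sqrt r\,\eta+Z)$, and let $m_P(r)$ be the minimum mean square error in this channel, which is strictly decreasing in $r$. Integrating out the Gaussian variable $\delta$ gives
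$$\iota(R)=i_P(r(R))+\tfrac12\ln(1+\sigma_\delta^2R_{22}),\qquad r(R)=\mathbf 1^TR\mathbf 1-\frac{\sigma_\delta^2(R_{12}+R_{22})^2}{1+\sigma_\delta^2R_{22}}.\tag{5}$$
Here $\nabla r=bb^T$, where $b_1=1$ and $b_2=1-\sigma_\delta^2(R_{12}+R_{22})/(1+\sigma_\delta^2R_{22})$. Thus $r$ is nondecreasing in $R$, and
$$E(R)=m_P(r(R))\,bb^T+\mathrm{diag}\Big(0,\frac{\sigma_\delta^2}{1+\sigma_\delta^2R_{22}}\Big).\tag{6}$$
Note that $\rho$, $G$ and $\Phi^\eta$ are the same for all $P\in\mathcal P$.

Let $\mathcal R(P,\alpha)$ be the set of values of $r(R)$ at operating points. By Lemma 1, each such value satisfies
$$r\big(2\alpha\nabla G(\rho)\big)\ \le\ r\ \le\ \frac{\alpha}{\sigma_S^2}+\frac{\alpha}{\sigma_R^2+\alpha\sigma_\delta^2}.\tag{7}$$
The set $\mathcal P$ is weakly compact, and $\Phi$ and $E$ are jointly continuous in $(P,\alpha,R)$. By Lemma 2, $\mathcal I$ is continuous in $(P,\alpha)$, and $\mathcal R$ is nonempty and has a closed graph.

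We call the response *non-degenerate* if $\mathbf 1^T\nabla G(\rho)\mathbf 1>0$. The lower bound in (7) is then positive, because $r(R)\ge\mathbf 1^TR\mathbf 1/(1+\sigma_\delta^2R_{22})$.

The cell (1) is non-degenerate. With $v=(\cos\theta,1)^T$ we have $\mathbf 1^T(K\circ\mathbf{ss}^T)\mathbf 1=\mathbf s^TK\mathbf s\ge(v^T\mathbf s)^2$. Gaussian integration by parts gives $\mathbb E[Uv^T\mathbf s]=\mathbb E\,\partial_vU>0$, so $v^T\mathbf s$ does not vanish identically. For the storage phase use $v=(1,\cos\theta)^T$.

## 4 When should the code be graded?

Put $\ell=\ln\frac{1-a}{a}$. Let $\psi_r$ be the convolution of the logistic density $\lambda(y)=e^y/(1+e^y)^2$ with $\mathcal N(0,r)$. Define
$$D(r)=2\int_0^1(1-t)\Big[\psi_r\big(\ell-\tfrac r2-(W-1)rt\big)-\psi_r\big(\ell-\tfrac r2+rt\big)\Big]dt.\tag{8}$$
No parameter of the network appears in this expression. The next lemma is proved in Appendix B.

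**Lemma 3.** *Let $W\ge2$. If $a\ge\frac12$, then $D<0$ on $(0,\infty)$, and we put $r_c=0$. If $a<\frac12$, then $D$ has a unique positive zero $r_c$, is positive before it and negative after it, and*
$$\frac{2\ell}{W-1}\le r_c\le2\ell .\tag{9}$$
*Put $e_c=m_{P_0}(r_c)$. As $a\to0$ with $W$ fixed,*
$$r_c=2\ell-2\sqrt{2\ell}\,\phi^{-1}(1-1/W)+o(\sqrt\ell),\qquad \frac{e_c}{a(1-a)}\to1-\frac1W .\tag{10}$$

We also need the error made in decoding CA3 from CA1. As is customary, it is defined with a vanishing amount of side information:
$$e(P,\alpha)=\lim_{h\downarrow0}\limsup_{N\to\infty}\frac1N\sum_i\mathbb E\,\mathrm{Var}\big(\eta_i\mid\{U_j\},\{\sqrt h\,\eta_k+Z_k\}\big).$$

**Theorem 2.** *Suppose that the retrieval noise is additive, the response is non-degenerate, and $W\ge2$. Then $\mathcal I$ has a unique maximiser $P^*$ in $\mathcal P$, with the following properties.*

*(i) $P^*=P_0$ if and only if $\min\mathcal R(P_0,\alpha)\le r_c$.*

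*(ii) $P^*=P_0$ if and only if $\alpha\le\alpha_c$, where*
$$\alpha_c=\sup\{\alpha>0:\ e(P_0,\alpha)\ge e_c\}\in[0,\infty],\qquad\sup\emptyset=0 .$$

*(iii) $P^*$ has finite support. If $0<\alpha_c<\infty$ and the transition is continuous, meaning that $\mathcal R(P_0,\alpha_c)$ is a single point, then for all $\alpha>\alpha_c$ close enough to $\alpha_c$ the support is $\{0,x,W\}$ for some $0<x<1$.*

The proof begins by comparing the whole network with a single cell.

**Lemma 4.** *For $P,P'\in\mathcal P$ and $r\in\mathcal R(P,\alpha)$,*
$$\mathcal I(P')-\mathcal I(P)\le i_{P'}(r)-i_P(r).\tag{11}$$

*Proof.* Let $R$ be an operating point of $P$ with $r(R)=r$. Let $E$ and $E'$ be the error matrices of the two codes at this same $R$. By (6), $E'-E$ is a multiple of $bb^T$, so (3) applies, although we have not shown $G$ to be concave in other directions. Since $R=2\alpha\nabla G(E)$, it gives
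$$\alpha G(E')-\tfrac12R\cdot E'\le\alpha G(E)-\tfrac12R\cdot E .$$
By (5), $\inf\Phi_{P'}\le\Phi_{P'}(R)\le\Phi_P(R)+i_{P'}(r)-i_P(r)$. The term $\inf\Phi^\eta$ is common to the two codes. ∎

For $r>0$, the function $i_P(r)$ is strictly concave in $P$. Applying (11) at a mixture of two codes shows that $\mathcal I$ is strictly concave too. It is continuous on a compact set, so $P^*$ exists and is unique.

Next we solve the single-cell problem. For small $t>0$, let $P_t\in\mathcal P$ place mass $t$ at $W$, mass $(a-tW)^2/(a-tW^2)$ at $x_t=(a-tW^2)/(a-tW)<1$, and the rest at 0.

**Lemma 5.** *If $0<r\le r_c$, then $i_P(r)\le i_{P_0}(r)$ for all $P\in\mathcal P$. Moreover, uniformly for $r$ in compact subsets of $(0,\infty)$,*
$$i_{P_t}(r)-i_{P_0}(r)=-\tfrac12t\,(W-1)^2r^2D(r)+O(t^2).\tag{12}$$

*Proof.* Let $Q_P$ be the law of $\sqrt r\,\eta+Z$. Then $\mathrm{KL}(\mathcal N(\sqrt rx,1)\,\|\,Q_{P_0})=rx^2/2-k(x)$, where
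$$k(x)=\mathbb E\ln\big(1-a+ae^{rx-r/2+\sqrt rZ}\big),\qquad k''(x)=r^2\psi_r(rx-r/2-\ell).$$
Write
$$k(x)=q(x)+x(x-1)^2\Theta(x),$$
where $q$ is the quadratic that matches $k(0)$, $k(1)$ and $k'(1)$. Thus $\Theta(x)$ is the divided difference $k[0,1,1,x]$. Quadratics have the same mean under all codes in $\mathcal P$, so
$$i_{P_0}(r)-i_P(r)=\int x(x-1)^2\Theta(x)\,dP+\mathrm{KL}(Q_P\|Q_{P_0}).\tag{13}$$
By Taylor's formula, $k[1,1,x]=\int_0^1(1-t)k''(1+(x-1)t)\,dt$. Hence
$$\Theta(W)=\frac{k[1,1,W]-k[0,1,1]}{W}=\frac{r^2D(r)}{2W}.$$

The function $\psi_r'$ has just one zero, which is simple (Appendix B), and so the same holds for $k'''$. By Rolle's theorem, $k-q$ has at most four real zeros counted with multiplicity. Thus $\Theta$ has at most one. The leading coefficient of $q$ is positive and $k$ grows at most linearly. Hence $\Theta$ is positive near $-\infty$ and negative near $+\infty$, and has exactly one zero, which is simple.

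If $r\le r_c$, then $\Theta(W)\ge0$, so $\Theta>0$ on $[0,W)$, and (13) gives the first claim. For $P=P_t$, the atom at $x_t=1-O(t)$ contributes $O(t^2)$ to (13). The divergence is also $O(t^2)$, being at most the $\chi^2$ divergence of a smooth family of Gaussian mixtures with bounded means. This gives (12). ∎

*Proof of Theorem 2(i).* If some $r\in\mathcal R(P_0,\alpha)$ is at most $r_c$, Lemmas 4 and 5 show that $P_0$ is optimal. Otherwise take $r_t\in\mathcal R(P_t,\alpha)$. By the closed graph property, $r_t$ stays in a compact subset of $(r_c,\infty)$ as $t\to0$. Applying (11) at $P_t$, and then (12), gives
$$\mathcal I(P_t)-\mathcal I(P_0)\ge i_{P_t}(r_t)-i_{P_0}(r_t)>0\tag{14}$$
for small $t$. ∎

To obtain a single critical expansion ratio, we must order the operating points.

**Lemma 6.** *For each $P\in\mathcal P$ we have $e(P,\alpha)=m_P(\max\mathcal R(P,\alpha))$, and $\max\mathcal R(P,\alpha)$ is nondecreasing in $\alpha$. The operating point is unique for all but countably many $\alpha$.*

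*Proof.* By Lemma 2 and the envelope theorem, the derivative of $2f(\alpha,\cdot)$ at 0 in the direction $H\succeq0$ is
$$\Psi(H)=\min\{H\cdot E(R):\ R\text{ an operating point}\}.$$
Take $H=\mathrm{diag}(1,0)$. Concavity, (2) and (4) give $e(P,\alpha)=\Psi(H)$, and (6) gives the first claim. Adding CA1 cells cannot increase the error, which gives the second.

The observation $Y_{H+H'}$ is equivalent to a pair $Y_H,Y_{H'}$ that are independent given $X$. The information that it adds is therefore subadditive in $H$, and so is $\Psi$. Let $R_+$ be an operating point whose error matrix $E_+$ has least trace. For $0\preceq H\preceq I$,
$$H\cdot E_++(I-H)\cdot E_+=\Psi(I)\le\Psi(H)+\Psi(I-H).$$
This forces $H\cdot E_+=\Psi(H)$. Hence $E_+\preceq E:=E(R)$ for every operating point $R$.

The concave function $f(\cdot,0)$ is differentiable outside a countable set. Where it is differentiable, $G(E)=G(E_+)=\partial_\alpha f$. Being nondecreasing, $G$ is then constant on the segment from $E_+$ to $E$, so $R_+\cdot(E-E_+)=0$. With $\Delta=R_+-R$, we get
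$$\Delta\cdot(E-E_+)=-R\cdot(E-E_+)\le0 .$$
By (2), the left side is the integral of $\mathbb E|\Gamma^{1/2}\Delta\Gamma^{1/2}|^2$ along the segment from $R$ to $R_+$. The integrand must vanish, so $E=E_+$. The equation for operating points then gives $R=R_+$. ∎

*Proof of Theorem 2(ii).* By Lemma 6, $\max\mathcal R(P_0,\alpha)$ is at most $r_c$ for $\alpha<\alpha_c$, and exceeds $r_c$ for $\alpha>\alpha_c$. Part (i) and continuity show that $P_0$ is optimal for $\alpha\le\alpha_c$.

If $\alpha>\alpha_c$, choose $\alpha'\in(\alpha_c,\alpha)$ for which $\mathcal R(P_0,\alpha')$ is a single point $r'$. Then $r'>r_c$, and
$$r_t:=\max\mathcal R(P_t,\alpha)\ \ge\ \max\mathcal R(P_t,\alpha')\ \longrightarrow\ r'\qquad(t\to0).$$
Hence (14) applies again. ∎

*Proof of Theorem 2(iii).* Fix $P\in\mathcal P$. Apply (11) at the code $(1-t)P^*+tP$, with $P'=P^*$. Optimality of $P^*$ and concavity of $i_P$ give $i_P(r_t)\le i_{P^*}(r_t)$ at any operating value $r_t$ of the mixture. Letting $t\to0$,
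$$\min_{r\in\mathcal R(P^*,\alpha)}[i_P(r)-i_{P^*}(r)]\le0\qquad\text{for all }P\in\mathcal P .$$
By the minimax theorem for continuous concave–convex functions on compact convex sets, there is a probability measure $\pi$ on $\mathcal R(P^*,\alpha)$ such that $P^*$ maximises $\int i_P(r)\,d\pi$. Differentiating along mixtures, $P^*$ also maximises $\int\Lambda\,dP$, where
$$\Lambda(x)=\int\mathrm{KL}\big(\mathcal N(\sqrt rx,1)\,\|\,Q_{P^*}\big)\,d\pi(r).$$
Since $a^2<a<Wa$, the prescribed moments are interior to the moment set. Lagrange duality gives a quadratic $p\ge\Lambda$ on $[0,W]$, with equality on the support of $P^*$.

We now argue as Smith (1971) did. The logarithm of the density of $Q_{P^*}$ relative to $\mathcal N(0,1)$ is strictly convex and Lipschitz. Hence $\Lambda$ is a multiple of $x^2$ minus an entire function that is strictly convex and of linear growth on the real line. Such a function is not a quadratic. Therefore $p-\Lambda$ has finitely many zeros in $[0,W]$, and the support is finite.

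Finally suppose that $\mathcal R(P_0,\alpha_c)$ is a single point. Approaching $\alpha_c$ from both sides shows that this point is $r_c$. As $\alpha\downarrow\alpha_c$, continuity and uniqueness give $P^*\to P_0$, and hence $\pi\to\delta_{r_c}$. Thus $\Lambda\to r_cx^2/2-k$ in $C^2[0,W]$.

The quadratics $p$ stay bounded, since they are bounded below on $[0,W]$ and have bounded mean under a fixed three-point code. Any limit of $p-\Lambda$ is nonnegative and vanishes at 0 and at the interior point 1. It must therefore equal $x(x-1)^2\Theta(x)$. At $r=r_c$ this function has simple zeros at 0 and $W$, an exactly double zero at 1, and no others.

For $\alpha$ near $\alpha_c$, then, $p-\Lambda$ is strictly increasing near 0, strictly convex near 1, strictly decreasing near $W$, and positive elsewhere. The support lies in a set $\{0,x,W\}$ with $x$ near 1. The first two points carry mass because $P^*\to P_0$. The third does because $P^*\ne P_0$. The moment constraints give $P^*=P_t$ for some $t>0$, so $x<1$. ∎

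## 5 Sparseness, plasticity and convergence

The bounds (7) and (9) settle several cases without locating an operating point. The assumptions of Theorem 2 remain in force.

**Sparse codes should be binary.** The binary code is the unique optimum whenever
$$\ln\frac{1-a}{a}\ \ge\ \frac{W-1}{2}\left(\frac{\alpha}{\sigma_S^2}+\frac{\alpha}{\sigma_R^2+\alpha\sigma_\delta^2}\right).$$
This holds for all thresholds, Hebbian gains, degrees of forgetting and distributions of convergence. For $a\ge\frac12$ the binary code is never optimal. Non-uniform convergence enters only through $G$, so it may move $\alpha_c$ but leaves $r_c$ and $e_c$ unchanged.

**Plasticity matters.** Take the cell (1). If $g=0$, the response depends only on $B_2$, so $\mathbf s_1=0$. At an operating point only $R_{22}$ is nonzero, and $r=R_{22}/(1+\sigma_\delta^2R_{22})$. Hence if $\sigma_\delta^2r_c\ge1$, the binary code is optimal at *every* expansion ratio.

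If instead $g>0$ and $\theta>0$, integration by parts shows that neither component of $\mathbf s$ vanishes identically. Since $K$ is positive definite, so is $\nabla G(\rho)$. The lower bound in (7) then diverges with $\alpha$, and $\alpha_c<\infty$. With a Hebbian trace, a large enough CA1 always favours a graded code.

**The published parameter values.** Consider the storage phase with uniform convergence and the values used by Schultz et al.: $\alpha=2$, $\sigma_S=0.2$ and $\xi_0=-0.4$. Put $v=a+\sigma_S^2$ and $u=0.4/\sqrt v$. The lower bound in (7) is
$$\frac2v\left[\phi(-u)+u\phi'(u)+\frac{\phi'(u)^2}{\phi(u)}\right].$$

| $a$ | lower bound on $r$ | upper bound $2\ell$ on $r_c$ |
|---|---|---|
| 0.05 | 7.5 | 5.9 |
| 0.10 | 6.3 | 4.4 |
| 0.20 | 4.5 | 2.8 |

At all three sparsenesses, a ternary code $P_t$ stores strictly more information than the binary code. This is compatible with their numerical results, which compared the binary code only with particular exponential approximations.

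## 6 Discussion and summary

With additive retrieval noise and $W\ge2$, the choice between binary and graded firing has an exact answer in the large-network limit. The anatomy and physiology of the projection affect it through one effective signal-to-noise ratio, which is to be compared with the root of (8). Equivalently, the binary code stays optimal as CA1 is enlarged until its decoding error falls below $e_c(a,W)$. For very sparse firing with $W=3$, this happens when the decodable fraction of the CA3 variance passes about one third.

The code that takes over at a continuous transition does not subdivide the interval between silence and activity. It lowers the active rate slightly and lets a few cells fire at the peak rate. Pyramidal cell bursts come to mind, although nothing proved here shows that they serve this purpose.

We have assumed independent CA3 cells, a mean-field Hebbian term, and an observer who knows the weights. The main case left open is rectified retrieval noise with $\sigma_\delta>0$. Theorem 1 gives the information there, but the moments of $V$ vary over $\mathcal P$ and the decomposition (6) fails. We make no claim about the optimal code in that case.

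## Appendix A. Proof of Theorem 1

We treat both statements together. Write $X_i=\chi(z_i,\omega_i)$ with $\chi$ Lipschitz, $z_i$ known, and $\omega_i$ hidden and independent of $z_i$. Either $z$ is constant and $\omega=(\eta,\delta)$, or $z=\eta$ and $\omega=\delta$. All informations are conditional on $z$.

**Reduction to a finite alphabet.** Let $U^{(n)}$ be increasingly fine finite quantisations that generate $U$. Given $\kappa$, let $p_s$ be the law of $U$ given $S=s$, and let $\bar p$ be its law when $S\sim\mathcal N(0,\kappa K\circ\rho)$. Put
$$d_n(\kappa,s)=\mathrm{KL}(p_s\|\bar p)-\mathrm{KL}(p_s^{(n)}\|\bar p^{(n)}).$$
Using $\prod_j\bar p(\,\cdot\mid U_j^{(n)})$ as a reference law shows that quantisation loses at most $\sum_j\mathbb Ed_n(\kappa_j,S_j)$ of the network information. In the same way, it lowers $G(E)$ by at most $\mathbb Ed_n(\kappa,S)$, uniformly in $E$.

The density $dp_s/d\bar p$ is the conditional expectation, given $U$, of $d\mathcal N(s,\Sigma_0)/d\mathcal N(0,\Sigma_\rho)$. The latter is continuous in $s$ as an element of $L^2$. So $d_n$ is continuous in $s$, and tends to zero by martingale convergence. Also $0\le d_n=O(1+|s|^2)$. Given $\kappa_j$, the vector $S_j$ converges in law to $S$ and has the same second moments. Both losses per cell therefore vanish when $N\to\infty$ and then $n\to\infty$.

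Next, replace each quantised output by a uniform symbol with small probability. By Fano's inequality this changes $G$ and the information per cell by a uniformly small amount. We may thus assume a finite alphabet, with $p(u\mid s)\ge p_{\min}>0$; the dependence on $\kappa$ is suppressed. Because of the Gaussian noise, $p(u\mid s)$ has bounded first and second derivatives in $s$.

**Notation.** Let $f_N(m,H)=N^{-1}I(X;U_1,\dots,U_m,Y_H)$. Let $E_N(m,H)$ be the expected posterior covariance of $X_i$, averaged over $i$, and put
$$\Delta_N(m,H)=N[f_N(m+1,H)-f_N(m,H)],\qquad \mathrm{osc}_h(m,H)=\mathrm{tr}[E_N(m,H)-E_N(m,H+hI)].$$
Then $f_N(0,\cdot)=\iota$, and $f_N$ is concave in $H$ with gradient $E_N/2$. The matrix $E_N$ lies between 0 and $\rho$, and is nonincreasing in $m$ and $H$. The increment $\Delta_N$ is nonincreasing in $H$.

Brackets $\langle\cdot\rangle$ denote posterior averages. A posterior sample has the same joint law with the data as $X$ has. Estimates below are uniform for $m\le M$ and bounded $H$.

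**Concentration.** With $x=\chi(z,\omega)$, let
$$\mathcal Z=\int\prod_{j\le m}p(U_j\mid S_j(x))\exp\sum_i\big(x_i^TH^{1/2}Y_i-\tfrac12x_i^THx_i\big)\,d\mathbb P(\omega).$$
We claim that $\mathbb E|\ln\mathcal Z-\mathbb E\ln\mathcal Z|=o(N)$.

Condition on $z$ and the true $\omega^*$. Resampling one CA1 cell changes $\ln\mathcal Z$ by at most $\ln(1/p_{\min})$. The squared gradient in the noise of $Y_H$ has mean $O(N)$. By the Efron–Stein and Gaussian Poincaré inequalities, the expected conditional variance is $O(N)$.

The conditional mean is a symmetric function of the pairs $(z_i,\omega_i^*)$. Take an independent copy $(z',\omega')$, permuted to minimise its Euclidean distance $d$ from $(z,\omega^*)$. Empirical laws converge in quadratic Wasserstein distance, so $\mathbb Ed^2=o(N)$. Give the two systems the same weights and side-channel noise, and couple their outputs maximally. By Jensen's inequality, $\ln\mathcal Z-\ln\mathcal Z'$ is at most the posterior average, in the first system, of the difference of the log-integrands. This has three parts.

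* The expected number of differing outputs is $O(\sqrt Nd)$.
* The change from $z$ to $z'$ contributes a constant times $\sup_\omega\sum_j|S_j(\chi(z,\omega))-S_j(\chi(z',\omega))|$. Each coordinate of $\chi$ changes by $O(|z_i-z_i'|)$. Maximising over signs bounds the supremum by the maximum of $2^{O(N)}$ variables. Given the connections, these are centred Gaussians with a common variance bound of mean $O(d^2)$. The expected maximum is $O(\sqrt Nd)$.
* The side-channel term changes by $O\big(d(|x|+|X|+|Z|+d)\big)$.

All three have expectation $o(N)$. Exchanging the two copies proves the claim.

**Adding one cell.** *For each $\zeta>0$ there is a constant $A_\zeta$, independent of $h$ and of the bound on $H$, such that for every fixed $h>0$,*
$$|\Delta_N(m,H)-G(E_N(m,H))|\le\zeta+A_\zeta\sqrt{\mathrm{osc}_h(m,H)}+o(1).\tag{15}$$

We first show that the overlap $Q=N^{-1}\sum_ix_i^1(x_i^2)^T$ of two posterior samples satisfies
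$$\mathbb E\langle|Q-(\rho-E_N)|\rangle=O(\sqrt{\mathrm{osc}_h})+o(1).\tag{16}$$
Observe in addition $tX$ plus a Brownian motion, for $t\le h$. This raises $H$ to $H+tI$. Let $\hat x_t$ and $\Gamma_t$ be the posterior mean and covariance in $\mathbb R^{2N}$. Then $\hat x_t$ is a martingale, with $\mathbb E|\hat x_t-\hat x_0|^2\le N\,\mathrm{osc}_h$.

By (2), $\frac d{dt}\mathbb E\,\mathrm{tr}\Gamma_t=-\mathbb E|\Gamma_t|^2$, so $\mathbb E|\Gamma_t|^2=O(N/h)$ for some $t\le h$. The law of total covariance gives $\mathbb E|\Gamma_0|\le N\,\mathrm{osc}_h+o(N)$. Put $\hat Q_t=N^{-1}\sum_i\hat x_{t,i}\hat x_{t,i}^T$. Expanding both samples about $\hat x_0$ gives
$$\langle|Q-\hat Q_0|\rangle=O\big(|\Gamma_0|+|\hat x_0||\Gamma_0|^{1/2}\big)/N,$$
whose mean is $O(\sqrt{\mathrm{osc}_h})+o(1)$.

It remains to concentrate $\hat Q_0$ about its mean $\rho-E_N$. For a unit vector $v\in\mathbb R^2$, observe instead only the processes $t\,v^TX_i$ plus Brownian motions. This raises $H$ to $H+tvv^T$. By Itô's formula,
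$$\ln\mathcal Z_h-\ln\mathcal Z_0=\frac N2\int_0^hv^T\hat Q_tv\,dt+(\text{a martingale of variance }O(Nh)).$$
Both logarithms concentrate, and $\mathbb E|\hat Q_t-\hat Q_0|=O(\sqrt{\mathrm{osc}_h})$. Hence $v^T\hat Q_0v$ is within $O(\sqrt{\mathrm{osc}_h})+o(1)$ of its mean in $L^1$. Three choices of $v$ prove (16).

For the new cell, let $\bar p_u=\langle p(u\mid S_{m+1}(x))\rangle$. Then
$$\Delta_N=-\sum_u\mathbb E\,\bar p_u\ln\bar p_u+\sum_u\mathbb E\,(p\ln p)(u\mid S_{m+1}).$$
Approximate $p\ln p$ uniformly on $[0,1]$ by a polynomial. This leaves finitely many expectations of products of factors $p(u\mid S_{m+1}(x^l))$, over posterior samples $x^l$.

Given the samples and the new connections $c_i$, these inputs are jointly Gaussian, with covariances $K\circ\sum_ic_ix_i^l(x_i^{l'})^T/C$. Replacing $c_i$ by its conditional mean costs $O(C^{-1/2})$ in $L^1$. The covariance is then close to $\kappa K\circ\rho$ for $l=l'$, by the law of large numbers, and to $\kappa K\circ(\rho-E_N)$ for $l\ne l'$, by (16). These are the covariances in the definition of $G(E_N)$. The Gaussian expectation of a function with bounded second derivatives is Lipschitz in the covariance, so (15) follows.

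**Upper bound.** Fix $R\succeq0$ and $E=E(R)$. Put
$$T_E(E')=2\int_0^1\nabla G(E+t(E'-E))\,dt .$$
This map is bounded, positive semidefinite and order-reversing, and
$$G(E')-\tfrac12T_E(E')\cdot E'=G(E)-\tfrac12T_E(E')\cdot E.$$
For $n=0,\dots,L$, define paths backwards in $m$ by
$$H^n_M=H+nhI,\qquad H^n_{m-1}=H^n_m+N^{-1}T_E\big(E_N(m-1,H_m^n)\big).$$
The step is order-preserving in $H_m^n$, so $H^{n+1}_m\succeq H^n_m+hI$ for all $m$. Telescoping gives
$$\sum_{n<L}\mathrm{osc}_h(m-1,H^n_m)\le\mathrm{tr}\rho.\tag{17}$$

For large $N$ each step is at most $hI$, so $E_N$ varies along it by at most $\mathrm{osc}_h$. With (15) this gives
$$f_N(m,H^n_m)-f_N(m-1,H^n_{m-1})\le\frac{G(E)}N-\tfrac12(H^n_{m-1}-H^n_m)\cdot E+\frac{\zeta+A'_\zeta\sqrt{\mathrm{osc}_h(m-1,H_m^n)}+o(1)}N .$$
Sum over $m$, and use $\iota(H_0^n)-\frac12H_0^n\cdot E\le\iota(R)-\frac12R\cdot E$, which holds by concavity. Since $f_N(M,H)\le f_N(M,H^n_M)$, averaging over $n<L$ with (17) gives
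$$f_N(M,H)\le\Phi(R)+\tfrac12H\cdot E+Lh\,\mathrm{tr}\rho+\alpha\zeta+\alpha A'_\zeta\sqrt{\mathrm{tr}\rho/L}+o(1).$$
Let $N\to\infty$, $h\to0$, $L\to\infty$ and $\zeta\to0$, in that order.

**Lower bound.** Fix $\alpha'>\alpha$ and $\zeta,\zeta'>0$. Put $\tau_m=1-m/(\alpha'N)$ and
$$u_m=\min_{R\succeq0}\{f_N(m,H+R)-\tau_m\,\iota(H+R/\tau_m)+\zeta'\mathrm{tr}R\}.$$
Since $\iota$ grows at most logarithmically, the minimisers exist and are bounded uniformly in $m\le M$ and $N$. Also $u_0=0$ and $u_M\le f_N(M,H)$.

Let $R$ attain $u_{m+1}$, and put $R'=H+R/\tau_{m+1}$ and $E=E(R')$. For a unit vector $v$ and $s>0$, minimality and the Lipschitz continuity of $\nabla\iota$ give
$$f_N(m+1,H+R+svv^T)-f_N(m+1,H+R)\ge\tfrac s2v^TEv-\zeta's-O(s^2).$$
Choose $n<L$ such that $\tilde H=H+R+nhI$ has $\mathrm{osc}_h(m,\tilde H)\le\mathrm{tr}\rho/L$. Moving the base point from $H+R$ to $\tilde H$ changes the left side by $O(Lh)$. By concavity, the new left side is at most $\frac s2v^TE_N(m+1,\tilde H)v\le\frac s2v^TE_N(m,\tilde H)v$. Taking $s=\sqrt{Lh}$ gives
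$$E_N(m,\tilde H)\succeq E-\big(2\zeta'+O(\sqrt{Lh})\big)I,$$
where the implied constant depends only on the prior and on $\alpha/\alpha'$.

The function $G$ is continuous and nondecreasing on a compact set. Take $L$ large, and then $\zeta'$ and $h$ small. By (15),
$$\Delta_N(m,H+R)\ge\Delta_N(m,\tilde H)\ge G(E)-3\zeta-o(1).$$
The derivative of $\tau\mapsto\tau\iota(H+R/\tau)$ at $\tau_{m+1}$ is $\iota(R')-\frac12(R'-H)\cdot E$. Using $R$ as a trial point for $u_m$, we obtain
$$N(u_{m+1}-u_m)\ge G(E)+\frac{\iota(R')-\frac12(R'-H)\cdot E}{\alpha'}-3\zeta-o(1)\ \ge\ \frac{f(\alpha,H)}{\alpha'}-3\zeta-o(1),$$
since $G\ge0$. Sum over $m$, and let $N\to\infty$, $\zeta\to0$ and $\alpha'\downarrow\alpha$. ∎

## Appendix B. Proof of Lemma 3

The density $\psi_v$ is even, analytic and log-concave. Hence $\psi_v'/\psi_v$ is strictly decreasing, and $\psi_v'$ vanishes only at 0. This zero is simple, because the Fourier transform of $\psi_v$ is positive.

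Put $w=W-1\ge1$. For $s,v>0$ let
$$F(s,v,\mu)=2\int_0^1(1-t)\,u(t)\,dt,\qquad u(t)=\psi_v(\mu-swt)-\psi_v(\mu+st).$$
Then $D(r)=F(r,r,\ell-r/2)$. Let $\beta(x)$ equal $(1+x)^2$ on $[-1,0]$, $(1-x/w)^2$ on $[0,w]$, and 0 elsewhere. Integration by parts gives
$$F=-\int\beta'(x)\psi_v(\mu-sx)\,dx=-p'(\mu),\qquad p=\beta(\cdot/s)*\psi_v .$$

**A unique zero in $\mu$.** At any zero of $F$,
$$\partial_\mu F=-\int\beta'(x)\psi_v(\mu-sx)\Big[\frac{\psi_v'}{\psi_v}(\mu-sx)-\frac{\psi_v'}{\psi_v}(\mu)\Big]dx>0,$$
because $-\beta'(x)$ and the bracket both have the sign of $x$. For $\mu\ge0$ and $t>0$, the sign of $u(t)$ is that of $2\mu-s(w-1)t$. Thus $F$ has exactly one zero $\mu(s,v)$, it is smooth in $(s,v)$, and
$$0\le\mu(s,v)\le s(w-1)/2 .\tag{18}$$
We show that it is nondecreasing in both arguments. For $w=1$ it is identically zero, so assume $w>1$. Both inequalities in (18) are then strict.

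**Dependence on $s$.** At the zero, $u$ changes from positive to negative at some $t_0\in(0,1)$. Integrating by parts and using $\int_0^1(1-t)u\,dt=0$,
$$s\,\partial_sF=2\int_0^1t(1-t)u'\,dt=2\int_0^1u\,dt=\frac2{1-t_0}\int_0^1(t-t_0)u\,dt\le0 .$$
Hence $\partial_s\mu\ge0$.

**Dependence on $v$.** The heat equation gives $\partial_vF=-p'''(\mu)/2$. Consider the odd function
$$d(y)=\beta\Big(\frac{\mu+y}s\Big)-\beta\Big(\frac{\mu-y}s\Big).$$
Since $\sqrt\beta$ is piecewise linear, direct comparison shows that $d\le0$ on $(0,y_0)$ and $d\ge0$ on $(y_0,\infty)$, where $y_0=\mu(w+1)/(w-1)$. Let $\tilde d$ be the convolution of $d$ with $\mathcal N(0,v)$. The logistic density satisfies $\lambda'''=\lambda'(1-12\lambda)$, so
$$0=p'(\mu)=\int_0^\infty\tilde d\,|\lambda'|\,dy,\qquad p'''(\mu)=\int_0^\infty\tilde d\,|\lambda'|\,(1-12\lambda)\,dy .$$

Gaussian convolution does not increase the number of sign changes, and preserves the order of the signs when their number is unchanged (Karlin, 1968, chapter 5). The function $d$ has at most three sign changes on the line. By the first identity, the odd function $\tilde d$ either vanishes identically or changes sign on $(0,\infty)$. In the latter case it does so exactly once, from negative to positive. Since $1-12\lambda$ increases on $(0,\infty)$, we obtain $p'''(\mu)\ge0$. Hence $\partial_v\mu\ge0$.

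**Conclusion.** The sign of $D(r)$ is that of $\ell-[r/2+\mu(r,r)]$. The bracket is continuous and strictly increasing, and by (18) it lies between $r/2$ and $wr/2$. This proves the sign statements and (9).

As $r\to\infty$, the law with density $\psi_r$, rescaled by $\sqrt r$, tends to $\mathcal N(0,1)$. For fixed $y$ it follows that
$$\tfrac r2F(r,r,y\sqrt r)\to\phi(y)/w-\phi(-y).$$
Therefore $\mu(r,r)/\sqrt r\to y_*:=\phi^{-1}(1-1/W)$. Solving $\ell=r_c/2+\mu(r_c,r_c)$ gives the first part of (10). Finally,
$$1-\frac{m_{P_0}(r)}a=\mathbb E\Big[\big(1+e^{\ell-r/2-\sqrt rZ}\big)^{-1}\Big].$$
At $r=r_c$ the right side tends to $\phi(-y_*)=1/W$ as $a\to0$. ∎
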